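# Big Data and the Cost of Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many entries of a data table must be measured in order to predict well, and find that one index covers both sparse and abundant regressions. For $p$ standardized predictors with bounded kurtosis and arbitrary correlations, about $p\|b\|_{4/3}^4$ measurements suffice to predict nearly as well as any coefficient vector $b$. In the latent variable model for one-component partial least squares (PLS), with at least half of the loadings zero, that many are also necessary up to logarithmic factors, whatever the other loadings are. When the signal lies on eigenvalues of size at least $\lambda$, with any number of components, the minimax excess risk from $N$ measurements has exact order $(p/\lambda)^2/N$. No method that uses a complete table can do better than the square root of this rate.

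**Key Words:** Abundant regressions, Incomplete designs, Minimax prediction, Partial least squares, Sparse regressions.

## 1 Introduction

A dataset with $n$ cases and $p$ predictors contains about $np$ numbers, each of which has to be measured, stored and read. Statistical theory usually charges only for the cases. That is reasonable when $p$ is small, but it hides most of the cost of big data.

Cook and Forzani (2016) contrasted sparse regressions, where few predictors matter, with abundant regressions, where many do. With $\sigma=\mathrm{cov}(X,Y)$, they showed that one-component PLS can predict at the root-$n$ rate for arbitrarily large $p$ when $\sigma^T\sigma\asymp p$. In such regressions the number of cases need not grow with $p$, although the size of the dataset does. We address the question behind their study: how big must the data be, and how does the answer depend on sparsity and abundance?

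We let the statistician choose which $N$ entries of the table to measure, and reach three conclusions.

1. One procedure, which needs no knowledge of sparsity or abundance, matches the prediction error of every $b$ to within order $\{(1+p\|b\|_{4/3}^4)/N\}^{1/3}\log N$. Lower bounds show that both the norm and the rate are right.
2. In abundant regressions, predictions converge at the root-$N$ rate. We find the exact dependence on the degree of abundance, without normality and without restricting the number of components or the noise eigenvalues.
3. If the eigenvalues of $\mathrm{var}(X)$ are bounded away from zero, then a dataset whose size does not grow with $p$ has predictive value if and only if $\sigma^T\sigma\asymp p$.

Several lines of earlier work bear on these results.

**Partial least squares.** Cook, Helland and Su (2013) connected PLS with envelopes, and Cook and Forzani (2019) obtained high-dimensional rates with several components. Lu, Goodhill and Hu (2026) and Zhao (2026) improve Krylov and principal component predictions in high dimensions. All of these studies use complete tables.

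**Incomplete designs.** Measuring different variables on different cases is an old practice in surveys (Raghunathan and Grizzle, 1995). Cesa-Bianchi, Shalev-Shwartz and Shamir (2011) and Hazan and Koren (2012) showed that a few predictors per case suffice for norm-constrained regression. Their guarantees need a total number of measurements at least proportional to $p$. We borrow their sampled residuals, and the clipped exponential weights of Hazan and Koren.

**Random features.** A random subset of predictors can replace the full set when $p\|b\|_2^2$ is bounded. This idea, which goes back to Maurey (Pisier, 1981), underlies Rahimi and Recht (2008) and Rudi and Rosasco (2017). The latter obtain, in our terms, excess risk near $N^{-1/3}$ in that setting. Our first result also reaches the sparse and intermediate regressions, where $p\|b\|_2^2$ does not determine the cost.

**Sampled linear algebra.** The work closest to our second result is that of Shao and Montanaro (2022) and Bakshi and Tang (2024). Given sampling access to a fixed matrix, they solve linear systems at a cost inversely proportional to the squared error. Their bounds contain the analogue of $(p/\lambda)^2$, multiplied by logarithms and by powers of a condition number. We take from Bakshi and Tang the idea of running a Chebyshev recursion with sampled products. For statistical prediction we remove both extra factors and prove a matching lower bound.

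## 2 Dimension reduction and measurement

### 2.1 Linear regression

Let $Y\in\mathbb R$ and $X\in\mathbb R^p$ be centered, with $\Sigma=\mathrm{var}(X)$. We assume that

$$EY^2\le1,\qquad EX_j^2\le 1,\qquad EV^4\le\kappa(EV^2)^2 \tag{1}$$

for every $j$ and every linear combination $V$ of $Y,X_1,\dots,X_p$. Normal variables have $\kappa=3$. No linear model is assumed. The letters $C$ and $c$ denote positive constants that depend only on $\kappa$.

Write $\|V\|=(EV^2)^{1/2}$ for the norm over a new case. Let $R(b)=\|Y-b^TX\|^2$ and let $\beta$ be the minimizer of $R$ with smallest Euclidean norm. The excess risk of $b$ is $R(b)-R(\beta)=\|(b-\beta)^TX\|^2$.

### 2.2 Sparsity and abundance

Our main index, and the best risk available at a given value of it, are

$$\Phi(b)=p\|b\|_{4/3}^4=p\Big(\sum_j|b_j|^{4/3}\Big)^3,\qquad F(t)=\min\{R(b):\Phi(b)\le t\}.$$

By Hölder's inequality,

$$\|b\|_1^4\le\Phi(b)\le(p\|b\|_2^2)^2. \tag{2}$$

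A useful example is the latent variable model of Cook and Forzani (2016), which we scale as

$$X=(\theta\nu+\xi)/\sqrt2,\qquad E\nu^2=EY^2=1,\quad E\nu Y=\gamma,\quad |\theta_j|\le1. \tag{3}$$

Here $\xi\sim N(0,I_p)$ is independent of $(\nu,Y)$, and $\beta=\sqrt2\gamma\theta/(1+\theta^T\theta)$. For fixed $\gamma\ne0$ and $1\le\lambda\le p$ we have the following orders.

| Regression | $\Phi(\beta)$ |
|---|---|
| $s$ nonzero coefficients of size $s^{-1/2}$ | $ps$ |
| Model (3), $\lambda$ nonzero loadings of size 1 | $p/\lambda$ |
| Model (3), $p/2$ nonzero loadings of size $(\lambda/p)^{1/2}$ | $(p/\lambda)^2$ |

The last two regressions both have $\sigma^T\sigma\asymp\lambda$, but we will see that their costs differ.

To describe abundance in general, let $(\lambda_i,\ell_i)$ be the eigenpairs of $\Sigma$ and put

$$\delta(d)=\sum_{\lambda_i<p/d}\lambda_i(\ell_i^T\beta)^2 .$$

We call the regression *$d$-abundant* if $\delta(d)=0$. This means that the eigenvalues of $\Sigma$ on the PLS subspace are at least $p/d$. The one-component regressions with $\sigma^T\sigma\asymp p^s$ studied by Cook and Forzani have $d\asymp p^{1-s}$.

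### 2.3 Sampled residuals

A residual can be estimated from a few predictors. Given $b$ and $k\ge1$, draw $I_1,\dots,I_k$ independently with probabilities $|b_j|/\|b\|_1$, and set

$$e=Y-\frac{\|b\|_1}{k}\sum_{l=1}^k\mathrm{sign}(b_{I_l})X_{I_l}.$$

If $b=0$, set $e=Y$. The average of $e$ over the indices is $Y-b^TX$.

**Lemma 1** *Let $U$ be a linear combination of the variables of the same case, with coefficients drawn independently of the case and of the indices. Then*

$$Ee^2\le R(b)+\|b\|_1^2/k,\qquad E(U^2e^2)\le\kappa\, EU^2\,Ee^2 .$$

PROOF. The first bound is the variance formula for an average. For the second, condition on the indices and coefficients, apply the Cauchy–Schwarz inequality and (1), and then use independence. □

We often draw a list $J_1,\dots,J_M$ of predictors, independently and uniformly. We then identify $\alpha\in\mathbb R^M$ with the coefficient vector of $\sum_i\alpha_iX_{J_i}$, whose $\ell_1$ norm is at most $\|\alpha\|_1$.

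## 3 The cost of prediction

### 3.1 Technical objective

Consider a table whose rows are independent copies of $(Y,X)$. A *procedure with budget $N$* measures at most $N$ entries, responses included, and returns $\hat b\in\mathbb R^p$. It may randomize, and each choice may depend on all earlier measurements. Our goal is to determine how small $ER(\hat b)$ can be.

We also want a benchmark for an individual regression. Apply a uniformly random permutation and random sign changes to its predictors, and let $R_N$ be the infimum of the resulting average risk over procedures with budget $N$. This is the risk of an oracle who knows the joint distribution except for the labels and signs of the predictors. Our upper bounds are invariant under these changes, so they also bound $R_N$.

### 3.2 Results for general regressions

Strong predictors are cheap to recognize but may be rare, so we should examine many predictors briefly. Weak predictors need long examination. The following design does both, by measuring the $i$th predictor of a random list with frequency roughly proportional to $1/i$.

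Take $N$ larger than a suitable constant and put $N_0=N/(\log N)^3$. Draw a list $J_1,\dots,J_N$. Expectations in Lemmas 2 and 3 are conditional on this list. Let $\mathcal G$ be the set of powers of two in $[N_0^{-1/3},1]$, so that $|\mathcal G|\le\log N$. For $\varepsilon\in\mathcal G$ put

$$k=\lceil(\varepsilon N_0)^{1/2}\rceil,\qquad n=\Big\lfloor\frac{N}{2(2k+1)\log N}\Big\rfloor,\qquad z_i=\varepsilon\Big(\frac{N_0}{i+k}\Big)^{1/2}.$$

The polytope $\mathcal K_\varepsilon=\{\alpha:\sum_i|\alpha_i|/z_i\le1\}$ has $2N$ vertices, indexed by $\pm i$. Its points satisfy $\|\alpha\|_1^2\le\varepsilon^2N_0/k\le k$.

Set $v=2\kappa\varepsilon^2N_0(\log N)/k$ and $\eta=\varepsilon/(12v)$. Start with equal weights on the vertices, and for $t=1,\dots,n$ do the following on a new case.

1. Let $\alpha_t$ be the weighted mean of the vertices, and measure its sampled residual $e$.
2. Draw $k$ list positions independently with probabilities $P_i\propto1/(i+k)$, and measure those predictors. Let $n_i$ count the draws of position $i$.
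3. Put $g_{t,\pm i}=\pm z_in_iX_{J_i}e/(kP_i)$, and clip it to $[-1/\eta,1/\eta]$ to get $\bar g_{t,\pm i}$. Multiply the weight of vertex $\pm i$ by $\exp(\eta\bar g_{t,\pm i})$.

Let $b_\varepsilon$ be $\alpha_t$ at a uniformly random time $t$.

**Lemma 2** *For every $\alpha\in\mathcal K_\varepsilon$, $\;ER(b_\varepsilon)\le(1+\varepsilon)R(\alpha)+C\varepsilon$.*

PROOF. We have

$$E\{n_i/(kP_i)\}^2\le1+1/(kP_i)\le2(\log N)(i+k)/k.$$

Given the past, each $g_{t,a}$ therefore has second moment at most $v\{R(\alpha_t)+1\}$, by Lemma 1. Its mean is the covariance between the predictor at vertex $a$ and the residual of $\alpha_t$.

Let $w_t$ be the normalized weights. Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to the sum of the weights gives, for every vertex $a$,

$$\sum_t(\bar g_{t,a}-w_t^T\bar g_t)\le\frac{\log(2N)}\eta+\eta\sum_t\sum_{a'}w_{t,a'}\bar g_{t,a'}^2 .$$

Also $|g-\bar g|\le\eta g^2$. Average over vertices with mean $\alpha$, take expectations, and use the convexity of $R$. With $\bar R=ER(b_\varepsilon)$, this gives

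$$\bar R-R(\alpha)\le\frac{2\log(2N)}{\eta n}+6\eta v(\bar R+1)\le C\varepsilon+\frac\varepsilon2(\bar R+1),$$

because $kn\ge cN/\log N$. Rearranging proves the lemma. □

To choose $\varepsilon$, take $n$ further cases for each candidate. On each case measure two independently sampled residuals of $b_\varepsilon$. Let $\hat R_\varepsilon$ be the positive part of the average of their products. Return as $\hat b$ the candidate minimizing $\hat R_\varepsilon+\varepsilon$, unless this minimum exceeds 1, in which case return 0. At most $N$ entries have been measured in all.

**Lemma 3** *For every $\alpha\in\mathbb R^N$, $\;ER(\hat b)\le R(\alpha)+C\varepsilon(\alpha)$, where*

$$\varepsilon(\alpha)=N_0^{-1/3}\big(1+\|\alpha\|_1^{4/3}\big)+N_0^{-1/2}\sum_i|\alpha_i|\,i^{1/2}.$$

PROOF. Write $R_\varepsilon=R(b_\varepsilon)$ and $Z_\varepsilon=|\hat R_\varepsilon-R_\varepsilon|/(R_\varepsilon+1)$. The products are unbiased for $R_\varepsilon$, so Lemma 1 gives

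$$E(Z_\varepsilon^2\mid b_\varepsilon)\le\kappa/n\le C(\varepsilon/N_0)^{1/2}\le C\varepsilon^2 . \tag{4}$$

Lemma 2 with $\alpha=0$ gives $ER_\varepsilon\le C$.

Let $W=\min\{1,\min_\varepsilon(\hat R_\varepsilon+\varepsilon)\}$. A selected candidate with $R_\varepsilon<3$ has $R_\varepsilon\le W+4Z_\varepsilon-\varepsilon$. A selected candidate with $R_\varepsilon\ge3$ has $Z_\varepsilon\ge1/2$. Hence

$$R(\hat b)\le W+\sum_{\varepsilon\in\mathcal G}\big(4Z_\varepsilon^2/\varepsilon+4Z_\varepsilon^2R_\varepsilon\big).$$

By (4), the sum has expectation at most $C\sum_\varepsilon(\varepsilon N_0)^{-1/2}\le CN_0^{-1/3}$. Also $EW\le\min(1,ER_\varepsilon+C\varepsilon)$ for every $\varepsilon\in\mathcal G$.

The claim follows at once if $R(\alpha)>1$ or $4\varepsilon(\alpha)>1$. Otherwise choose $\varepsilon\in\mathcal G$ between $4\varepsilon(\alpha)$ and $8\varepsilon(\alpha)$. Since $k\le2(\varepsilon N_0)^{1/2}$,

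$$N_0^{-1/2}\sum_i|\alpha_i|(i+k)^{1/2}\le\varepsilon(\alpha)+\sqrt2\,\varepsilon(\alpha)^{3/4}\varepsilon^{1/4}\le\varepsilon .$$

Thus $\alpha\in\mathcal K_\varepsilon$, and Lemma 2 applies. □

Averaging over the list gives our first main result.

**Theorem 1** *For every $N\ge2$ there is a procedure with budget $N$ such that, for every regression satisfying (1) and every $b\in\mathbb R^p$,*

$$ER(\hat b)\le R(b)+C\left(\frac{1+p\|b\|_{4/3}^4}{N}\right)^{1/3}\log N .$$

PROOF. For bounded $N$, return 0. Otherwise use the procedure above. Put

$$\Delta_j=(p/N_0)^{1/3}|b_j|^{4/3},\qquad \Delta=\sum_j\Delta_j=\{\Phi(b)/N_0\}^{1/3}.$$

By Lemma 3 with $\alpha=0$, we may assume that $R(b)\le1$ and $\Delta\le1$. For $b_j\ne0$ let $x_j=(p|b_j|)^{2/3}N_0^{1/3}$. This choice balances two costs:

$$pb_j^2/x_j=|b_j|(x_j/N_0)^{1/2}=\Delta_j. \tag{5}$$

Obtain $b'$ from $b$ by setting to zero the coordinates with $x_j>N$. These have $|b_j|\le\Delta_j$, so $R(b')\le R(b)+3\Delta$.

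Let $m_j=\lceil x_j\rceil$. Set $\alpha_i=pb'_j/m_j$ if $J_i=j$, $b_j'\ne0$ and $i\le m_j$, and set $\alpha_i=0$ otherwise. As functions of the list, the terms $\alpha_iX_{J_i}$ are independent, and their sum has mean $b'^TX$. By (5), $\sum_iE\alpha_i^2\le\Delta$. It follows that

$$ER(\alpha)\le R(b)+4\Delta,\qquad E\|\alpha\|_1^2\le\|b\|_1^2+1.$$

Again by (5),

$$N_0^{-1/2}E\sum_i|\alpha_i|i^{1/2}\le\Delta+N_0^{-1/2}\|b\|_1 .$$

From (2), $N_0^{-1/3}\|b\|_1^{4/3}\le\Delta$. Hence $E\varepsilon(\alpha)\le C(\Delta+N_0^{-1/3})$, and Lemma 3 finishes the proof. □

Equation (5) explains the exponent $4/3$. Going to depth $x_j$ in the list leaves a sampling error $pb_j^2/x_j$. Predictors that deep are seldom measured, which costs $|b_j|(x_j/N_0)^{1/2}$ in estimation error.

### 3.3 Results for abundant regressions

Abundance permits a much faster rate. On the linear span of $Y,X_1,\dots,X_p$ define

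$$\mathcal TV=p^{-1}\sum_jX_jE(X_jV).$$

Then $0\le\mathcal T\le I$. The nonzero eigenvalues of $\mathcal T$ are those of $\Sigma/p$, and the corresponding eigenvectors are the principal components. The variables $\mathcal TY,\mathcal T^2Y,\dots$ span the population PLS scores.

Fix integers $1\le k\le d$, and put $\rho=d/k$ and $B=(I-\mathcal T)^d$. We first show how to approximate $(I-B)V$ for a given $V=Y-a^TX$.

A *stage* with integer parameters $q,r\ge1$ draws a fresh list of length $M=dq$ and sets $Z=(X_{J_1},\dots,X_{J_M})^T$. It starts from $\alpha_0=0$ and takes $d$ steps, each using $m=\lceil16\kappa\rho^2qr\rceil$ new cases. On each case of step $t$, measure a sampled residual $e$ of $a+\alpha_t$. Also measure $k$ independent uniform list positions, with counts $n_i$, and form the vector $G$ with $G_i=n_iZ_ie/k$. Add the average of these $m$ vectors to $\alpha_t$ to obtain $\alpha_{t+1}$. The output is $g=\alpha_d$.

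We write $\mathrm{rms}(x)=(Ex^2)^{1/2}$ for a quantity $x$ that depends on the training data and the randomization.

**Lemma 4** *Let $s=\|V\|+\|a\|_1/\sqrt d$ and $H=\|V\|+s/\sqrt r$. Then*

$$\mathrm{rms}\,\|g^TX-(I-B)V\|\le H/\sqrt q,\qquad \mathrm{rms}\,\|g\|_1\le H\sqrt d .$$

PROOF. Condition on the list. Let $S=E(ZZ^T)/M$, which has trace at most 1, and let $\mathcal T_JU=M^{-1}\sum_iZ_iE(Z_iU)$. Given the past, $G$ has mean $M^{-1}E(ZV)-S\alpha_t$. So $\bar\alpha_t=E\alpha_t$ satisfies

$$V-\bar\alpha_t^TZ=(I-\mathcal T_J)^tV,\qquad \|\bar\alpha_t\|_1^2\le M\|\bar\alpha_t\|_2^2\le d\|V\|^2. \tag{6}$$

The last step uses $\{1-(1-x)^t\}^2/x\le t$ for $0<x\le1$.

Let $v$ be the largest value of $Ee^2$ over the $d$ steps, which is finite by induction. Lemma 1 gives $E(GG^T)\le\kappa v(S+I/k)/M$. The difference $u_t=\alpha_t-\bar\alpha_t$ is a sum of martingale differences multiplied by powers of $I-S$. Therefore

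$$E(u_tu_t^T)\le\frac{\kappa v}{mM}\sum_{i<d}(I-S)^{2i}(S+I/k)\le\frac{y}{M}I,\qquad y=\frac{2\kappa\rho v}m\le\frac v{8\rho qr}.$$

Thus $E\|u_t^TZ\|^2\le y$ and $E\|u_t\|_1^2\le My$. By Lemma 1 and (6),

$$v\le\|V\|^2+y+\frac3k\big(\|a\|_1^2+d\|V\|^2+My\big)\le4\rho s^2+4\rho qy\le4\rho s^2+\frac v2 .$$

It follows that $y\le s^2/(qr)$. Together with (6), this proves the bound on $\|g\|_1$.

It remains to average over the list. For fixed $U$, we have $E\|(\mathcal T_J-\mathcal T)U\|^2\le\langle U,\mathcal TU\rangle/M$. Moreover,

$$B-(I-\mathcal T_J)^d=\sum_{t<d}(I-\mathcal T_J)^{d-1-t}(\mathcal T_J-\mathcal T)(I-\mathcal T)^t.$$

Consequently

$$E\|BV-(I-\mathcal T_J)^dV\|^2\le\frac dM\sum_{t<d}\langle V,\mathcal T(I-\mathcal T)^{2t}V\rangle\le\frac{\|V\|^2}q .$$

Combining this with $E\|u_d^TZ\|^2\le s^2/(qr)$ proves the first bound. □

One stage leaves a bias of constant order. Simply repeating it would accumulate noise and cost logarithmic factors. We instead combine stages so that the later ones have small weights and need little data.

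**Theorem 2** *For integers $n\ge1$ and $1\le k\le d$, there is a procedure that measures $Y$ and at most $2k$ predictors on each of at most $n$ cases and satisfies, under (1),*

$$\{ER(\hat b)-R(\beta)\}^{1/2}\le\delta(d)^{1/2}+C\left(\frac{d^3}{nk^2}\right)^{1/2}.$$

*In particular, with $k=d$ and budget $N$, the excess risk in every $d$-abundant regression is at most $Cd^2/N$.*

PROOF. Fix an infinitely differentiable $\varphi:[-1,1]\to[0,1]$ that vanishes on $[-1,1/2]$ and has $\varphi(1)=1$. Its Chebyshev expansion $\varphi=\sum_lc_lT_l$ satisfies $\sum_l c_l=1$ and $\sum_l|c_l|l^5<\infty$. Put

$$Q=\frac{nk^2}{510\kappa d^3},\qquad L=\lfloor(Q/36)^{1/10}\rfloor,\qquad q_l=\Big\lceil \frac Q{(l+1)^6}\Big\rceil,\qquad r_l=9(l+1)^4 .$$

Let $a_0=0$. For $0\le l<L$, run a stage with parameters $q_l,r_l$ on $V_l=Y-a_l^TX$, and call its output $g_l$. Set

$$a_1=g_0,\qquad a_{l+1}=2a_l-a_{l-1}+2g_l,\qquad \hat b=\sum_{l\le L}c_la_l .$$

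Since $q_l\le2Q/(l+1)^6$, the number of cases is at most $306\kappa d\rho^2Q\sum_l(l+1)^{-2}\le n$.

Write $\omega_l=g_l^TX-(I-B)V_l$. Then $V_1=BY-\omega_0$ and $V_{l+1}=2BV_l-V_{l-1}-2\omega_l$. Errors in this recursion propagate through Chebyshev polynomials of the second kind, and the one of degree $j$ is bounded by $j+1$ on $[-1,1]$. Hence

$$\|V_l-T_l(B)Y\|\le2\sum_{i<l}(l-i)\|\omega_i\|,\qquad \|a_l\|_1\le2\sum_{i<l}(l-i)\|g_i\|_1 .$$

We claim that $\mathrm{rms}\,\|\omega_i\|\le3/\sqrt{q_i}$ and $\mathrm{rms}\,\|g_i\|_1\le3\sqrt d$ for all $i<L$. If this holds for $i<l$, where $l\le L$, then

$$\mathrm{rms}\,\|V_l-T_l(B)Y\|\le6l^5/\sqrt Q\le1. \tag{7}$$

So $\mathrm{rms}\,\|V_l\|\le2$. The quantity $s$ of Lemma 4 then has rms at most $2+3l(l+1)\le\sqrt{r_l}$, and $\mathrm{rms}(H)\le3$. For $l<L$, Lemma 4 applied conditionally on the earlier stages proves the claim for $i=l$. Thus (7) holds for all $l\le L$.

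The variable $Y-\beta^TX$ lies in the null space of $\mathcal T$. Therefore

$$\sum_{l\ge0}c_l\{Y-T_l(B)Y\}=Y-\varphi(B)Y=\beta^TX-\varphi(B)(\beta^TX).$$

Compare this series with $\hat b^TX=\sum_{l\le L}c_l(Y-V_l)$. For $l\le L$ use (7). For $l>L$ use $\|Y-T_l(B)Y\|\le2\le12l^5/\sqrt Q$. We obtain

$$\mathrm{rms}\,\|(\hat b-\beta)^TX\|\le\|\varphi(B)(\beta^TX)\|+\frac{12}{\sqrt Q}\sum_l|c_l|l^5 .$$

On eigenspaces where $\mathcal T\ge1/d$, we have $B\le(1-1/d)^d<1/2$, so $\varphi(B)$ vanishes there. The first term is thus at most $\delta(d)^{1/2}$. For the last assertion take $n=\lfloor N/(2d+1)\rfloor$, returning 0 if $n=0$. □

When $d$ is bounded, two predictors per case already give the root-$n$ rate that PLS obtains from all $p$ of them.

More generally, take one component, bounded noise eigenvalues and $\sigma^T\sigma\asymp p^s$. Theorem 1 of Cook and Forzani (2016) bounds the squared error of PLS by the order

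$$\frac1n+\frac{p^{1-2s}}n+\frac{p^{2-2s}}{n^2}.$$

With the same $N=np$ measurements spread over more cases, Theorem 2 leaves only the middle term.

### 3.4 Lower bounds

The next result concerns individual regressions and allows fully adaptive measurement.

**Theorem 3**

I. *In model (3), suppose that at least half of the loadings are zero. Let $K=E\max_{i\le N}\nu_i^2$ for independent copies $\nu_i$ of $\nu$, and let*

$$A=\sum_j\theta_j^2\min(1,\,4KN\theta_j^2/p).$$

*Then*

$$R_N\ge1-\gamma^2\frac A{1+A}\ge F(2KN).$$

II. *In any regression with $\Sigma\ge\pi^2I$, where $\pi>0$,*

$$R_N\ge\min\{R(b):p\|b\|_2^2\le4N/\pi^2\}\ge F(16N^2/\pi^4).$$

PROOF. Symmetrize any procedure by randomly permuting the predictors and changing their signs, running it, and undoing the change. The risk of the symmetrized procedure is the average risk in the definition of $R_N$. We may assume that this risk is finite and that only the first $N$ cases are used.

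*Part I.* Fix $j$. Let $P_t$ be the joint law of the randomization, the measurements and $(\nu_i,Y_i)_{i\le N}$ when $\theta_j$ is replaced by $t$. Under $P_0$, predictor $j$ is one of at least $p/2$ exchangeable predictors with zero loading. So the sum of $\nu_i^2$ over the cases on which it is measured has expectation at most $2KN/p$. The chain rule for Kullback–Leibler divergence gives

$$\mathrm{KL}(P_0,P_t)\le t^2KN/p.$$

Computing the divergence under the null follows Arias-Castro, Candès and Davenport (2013).

Squared Hellinger distance is at most the divergence. By the triangle inequality,

$$\int\big(\sqrt{dP_t}-\sqrt{dP_{-t}}\big)^2\le4t^2KN/p .$$

The law of $\hat b_j$ under $P_{-t}$ is that of $-\hat b_j$ under $P_t$. Applying the Cauchy–Schwarz inequality to $\int\hat b_j(dP_t-dP_{-t})$ at $t=\theta_j$ yields

$$(E\hat b_j)^2\le h_jE\hat b_j^2,\qquad h_j=\min(1,4KN\theta_j^2/p). \tag{8}$$

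In model (3),

$$R(\sqrt2\,b)=1-\gamma^2+(\gamma-\theta^Tb)^2+\|b\|_2^2. \tag{9}$$

Let $x=\theta^TE\hat b/\sqrt2$. By (8), $x^2\le A\,E\|\hat b\|_2^2/2$. Jensen's inequality and minimization over $x$ now give

$$ER(\hat b)\ge1-\gamma^2+\gamma^2/(1+A),$$

which is the first bound.

For the second, take $b_j=\sqrt2\gamma\theta_jh_j/(1+A)$. By (9) and $h_j\le1$, we have $R(b)\le1-\gamma^2+\gamma^2/(1+A)$. Also

$$|\theta_jh_j|^{4/3}\le(4KN/p)^{1/3}\theta_j^2h_j.$$

Therefore $\Phi(b)\le16KNA^3/(1+A)^4\le2KN$.

*Part II.* Each newly examined predictor is uniformly distributed among those not yet examined. So predictor $j$ is examined with probability at most $N/p$. On the event that it is not examined, reversing its random sign leaves the run unchanged and reverses $\hat b_j$. Hence

$$(E\hat b_j)^2\le(N/p)E\hat b_j^2. \tag{10}$$

If $ER(\hat b)>1$, take $b=0$. Otherwise $\pi^2E\|\hat b\|_2^2\le E\|\hat b^TX\|^2\le4$. Then $b=E\hat b$ satisfies $p\|b\|_2^2\le4N/\pi^2$, and $R(b)\le ER(\hat b)$ by convexity. The last inequality follows from (2). □

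We have $K=1$ when $\nu$ is a random sign, and $K\le4\log(2N)$ when $\nu$ is normal. Under (1) and the conditions of Part I, Theorems 1 and 3 give, for every $t\ge0$,

$$F(2KN)\le R_N\le F(t)+C\{(1+t)/N\}^{1/3}\log N .$$

Informally, the cost of reaching a given prediction error is the smallest value of $p\|b\|_{4/3}^4$ among the vectors that reach it, up to logarithms and a fixed tolerance in the error. The last two regressions in the table of Section 2.2 thus cost about $p/\lambda$ and $(p/\lambda)^2$ measurements.

The first corollary gives an operational meaning to the abundance condition of Cook and Forzani.

**Corollary 1** *Consider a family of regressions satisfying (1) and $\Sigma\ge\pi^2I$, with $\kappa$ and $\pi>0$ fixed. There is a single budget $N$ for which $EY^2-R_N$ is bounded away from zero over the family if and only if $\sigma^T\sigma/p$ is bounded away from zero.*

PROOF. Since $EY^2-R(b)\le2\|\sigma\|_2\|b\|_2$, Part II of Theorem 3 gives

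$$EY^2-R_N\le4(N\sigma^T\sigma/p)^{1/2}/\pi.$$

Conversely, $b=\sigma/p$ has $\Phi(b)\le1$. It also has $R(b)\le EY^2-\sigma^T\sigma/p$, because $\Sigma\le pI$. Now apply Theorem 1. □

The second corollary shows that our rates are sharp and that incomplete designs are essential.

**Corollary 2** *Let $\kappa\ge3$ and $16\le d\le p$. Among regressions satisfying (1), the worst-case excess risk of any procedure has the following lower bounds.*

I. *Over $\Phi(\beta)\le t$, with budget $N$, $1\le t\le N$ and $p\ge2\sqrt N$, it is at least $c(t/N)^{1/3}$.*

II. *Over $d$-abundant regressions, with budget $N$, it is at least $c\min(1,d^2/N)$.*

III. *Over $d$-abundant regressions, with $n$ cases and at most $2k\le2d$ predictors per case, chosen before that case is seen, it is at least $c\min\{1,d^3/(nk^2)\}$.*

IV. *Over $d$-abundant regressions with $p\ge4\sqrt N+d$, using a complete table of $n'$ cases and $p'$ predictors fixed in advance, where $n'p'\le N$, it is at least $c\min(1,d/\sqrt N)$.*

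PROOF. A regression with $2m\le p$ predictors can be enlarged to $p$ predictors by repeating each $\lfloor p/(2m)\rfloor$ times and padding with zeros. This does not make it easier, since any procedure can be simulated on the original predictors. It at most doubles $\Phi(\beta)$, and it multiplies the nonzero eigenvalues by at least $p/(4m)$.

*Parts I and II.* Use model (3) with $2m$ predictors and $Y=\nu$ a random sign, so that (1) holds. Let $m$ loadings be zero and let the others have square $\Lambda/m$, where $\Lambda=\min\{1,m^2/(4N)\}$. Then $A\le\Lambda/2$. By Theorem 3 the excess risk is at least

$$\frac1{1+\Lambda/2}-\frac1{1+\Lambda}\ge\frac\Lambda6. \tag{11}$$

After enlargement, $\Phi(\beta)\le m^6/N^2$ and the nonzero eigenvalues are at least $p/(8m)$. Take $m=\lfloor(tN^2)^{1/6}\rfloor$ for Part I and $m=\lfloor d/16\rfloor$ for Part II.

*Part III.* Let $m=\lfloor d/16\rfloor$ and $0<\eta\le1/2$. For $v\in\{-1,1\}^m$ define, in $\mathbb R^{2m}$,

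$$u=m^{-1/2}(1_m,0),\qquad w=m^{-1/2}(0,v),\qquad \Gamma_v=I+\eta(uw^T+wu^T).$$

Let $X=(uY+\xi)/\sqrt2$, with $Y\sim N(0,1)$ independent of $\xi\sim N(0,\Gamma_v)$. Then $\Sigma\ge I/4$, so the enlarged regression is $d$-abundant, and

$$\beta=\sqrt2(u-\eta w)/(2-\eta^2).$$

Reversing $v_j$ affects a case only if predictor $m+j$ is measured. It then changes at most $4k$ entries of the observed submatrix of $\Gamma_v$, each by $2\eta/m$. These submatrices have eigenvalues in $[1/2,3/2]$, so the divergence for that case is at most $Ck\eta^2/m^2$.

Summed over cases and averaged over $j$ and $v$, the divergence is at most $Cnk^2\eta^2/m^3$. Choose $\eta^2=\min\{1/4,cm^3/(nk^2)\}$ with $c$ small. By Pinsker's inequality and Assouad's argument (Tsybakov, 2009, Ch. 2), any procedure misses the sign of $\beta_{m+j}$ with average probability at least $1/4$. Each miss adds at least $\eta^2/(2m)$ to $\|\hat b-\beta\|_2^2$. The excess risk is therefore at least $\eta^2/32$.

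*Part IV.* Suppose first that $n'\le\sqrt N$. In the example for Part II, the table contains at most $3mn'$ distinct measurements. Using that budget in (11) gives the claim.

Otherwise $p'\le\sqrt N$. Use model (3) with $Y=\nu$ a random sign and with $\lfloor p/2\rfloor$ nonzero loadings, each of square $8/d$. Then $2p/d\le\theta^T\theta\le4p/d$, so the regression is $d$-abundant. Only $p'$ predictors are examined, so (10) holds with $p'$ in place of $N$. The argument following (9), with $h_j=p'/p$, bounds the excess risk below by

$$\frac1{1+4\sqrt N/d}-\frac1{1+2p/d}\ge\frac1{2+8\sqrt N/d}.\qquad\square$$

The procedure of Theorem 2 chooses its predictors before seeing each case, so it attains the bounds in Parts II and III. The rate in Part II is not an artifact of repeated predictors. In the last example of the proof, Theorem 3 gives $A\le128N/d^2$, and hence the same rate once $p$ is large.

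## 4 Conclusions

When cost is counted in measurements, sparse and abundant regressions lie on one scale, $p\|\beta\|_{4/3}^4$. Sparsity reduces the number of cases that are needed, but the relevant predictors must still be found among all $p$. Abundance removes that search as well. It also changes how data should be collected. In a $d$-abundant regression, excess risk $\varepsilon$ costs order $d^2/\varepsilon$ measurements with an incomplete design, while a complete table needs at least order $d^2/\varepsilon^2$ in the worst case. The number of arithmetic operations in both of our procedures is polynomial in $N$, whatever the value of $p$.

The study has limitations. The lower bounds concern linear prediction rules, and a case is charged only for the entries measured on it. Theorem 1 is sharp only up to its logarithm, and the procedure of Theorem 2 takes $d$ as an input. For an individual regression outside model (3), we locate the cost only between the index $\Phi$ and its square root. Correlations among the predictors may reveal which of them are useful, and we do not know a general measure of that information.
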